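\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\W{\mathrm{W}}
\def\cW{\mathcal{W}}
\def\cI{\mathcal{I}}
\def\cF{\mathcal{F}}
\def\cU{\mathcal{U}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Recoverability of Planar Wasserstein Distance Matrices\\ Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far recovery guarantees for squared Wasserstein distance matrices can be extended beyond Euclidean data. We consider measures on $\R^n$ for any fixed $n\ge2$, with all distances but one computed. We prove that no algorithm decides whether the computed distances determine the last one, and that no algorithm decides whether a rational matrix is a squared $\W_2$ distance matrix. When the last distance is determined, its worst-case error can tend to zero more slowly than any prescribed computable rate as the noise vanishes. The results hold for general measures and for finitely supported measures with rational atoms and weights. For $n=1$ both problems are decidable and a H\"older error bound holds.
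\end{abstract}

\section{Introduction}

Images are often modeled as probability measures $\mu_1,\dots,\mu_N$ on the plane and embedded by applying multidimensional scaling (MDS) to the matrix $D_{ij}=\W_2(\mu_i,\mu_j)^2$ \cite{wassmap}. Every entry requires solving a transport problem, so one would like to infer most of them. Rana, Tasissa, Cai, Gavriyelov and Hamm \cite{rana} do this by matrix completion and by the Nystr\"om method. Their error bound is linear in the noise, and it assumes that $D$ is an incoherent Euclidean distance matrix. Their completion routine also fits a Euclidean Gram matrix. They close by observing that Wasserstein distance matrices have no comparable structure theory.

One would like to replace the Euclidean assumption with Wasserstein geometry. The weakest condition under which exact recovery makes sense is that the computed columns belong to only one Wasserstein distance matrix. A general theory would give a test for this condition, and a bound on the effect of noise when it holds. For measures on the line, both exist.

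Several works describe which finite metrics embed almost isometrically in Wasserstein space. Andoni, Naor and Neiman \cite{ann} show that $\W_2(\R^3)$ contains the square root of every finite metric in this sense, and Zolotov \cite{zolotov} relates Wasserstein spaces of unbounded dimension to quotients of Euclidean spaces. There are also hardness results for low-rank completion \cite{hardt}, although that problem is decidable. The closest results to ours are the undecidability of isometric embedding into CAT(0) spaces \cite{cat0}, where the target space may vary with the input, and the tiling-based obstructions of Wang and Navascu\'es \cite{wn} for marginals of stationary random fields. None of these settles recognition or completion in the single space $\W_2(\R^2)$.

We show that neither the test nor the bound exists in any fixed dimension $n\ge2$, even if $N-2$ of the $N$ columns are computed. Uniqueness of the completion is undecidable, as is recognition of a fully specified matrix (Theorem \ref{thm:undec}). For every computable rate of decay, there is a single matrix whose columns determine it and whose error under noise decays no faster than that rate (Theorem \ref{thm:slow}).

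The proof encodes tilings in optimal matchings. The main obstacle is that the reduction must write down exact distances without knowing a tiling. We overcome it by secret-sharing the tiling among the measures, so that it affects only one distance. Broadbent and Grilo \cite{bg} used the idea of hiding a witness to make local statistics predictable, in the setting of quantum marginals. Our version uses the ``views'' of Ishai, Kushilevitz, Ostrovsky and Sahai \cite{ikos}, with replicated secret sharing as in \cite{maurer}.

\section{Technical background}

\subsection{Optimal transport and MDS}

Let $\cW_n$ be the set of matrices $(\W_2(\mu_i,\mu_j)^2)_{i,j}$, of all sizes, where the $\mu_i$ are probability measures on $\R^n$ with finite second moments. Let $\overline{\cW}_n$ be its entrywise closure. Let $\cI_n\subset\cW_n$ consist of the matrices realized by finitely supported measures with rational atoms and weights. For $n=2$ these are images on a pixel grid of unrestricted size.

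For maps $A,B:\Omega\to\R^n$ on a finite set, put
\[
\cost(A,B)=\min_{\pi}\sum_{\omega\in\Omega}|A(\omega)-B(\pi\omega)|^2,
\]
where $\pi$ ranges over permutations. By Birkhoff's theorem, this is $|\Omega|$ times the squared $\W_2$ distance between the empirical measures. We say $A$ and $B$ are \emph{matched} if the identity is optimal.

\begin{lemma}\label{lem:cone}
The matrices of a given size in $\cI_n$ are closed under nonnegative rational linear combinations.
\end{lemma}
\begin{proof}
Let the coefficients be $c_k$. By adding a multiple of the zero matrix, we may assume $\sum c_k=q^2$ for a positive integer $q$. Translate the realizing families so that the gaps between them exceed the diameters of their supports, and mix them with weights $c_k/q^2$. A plan that moves mass between families is improved by rematching that mass within each family. So the costs add, and dilation by $q$ finishes the proof.
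\end{proof}

\subsection{Matrix completion}

Suppose columns $3,\dots,N$ of $D\in\cI_n$ are computed, so that only $D_{12}=D_{21}$ is missing. Write $D[t]$ for $D$ with this entry replaced by $t$. We call $D$ \emph{identifiable} if $D[t]\in\overline{\cW}_n$ only for $t=D_{12}$. The effect of entrywise noise $\eta$ is measured by
\[
\err_D(\eta)=\sup\big\{|D'_{12}-D_{12}| : D'\in\cI_n,\ |D'_{ij}-D_{ij}|\le\eta\text{ for }\{i,j\}\ne\{1,2\}\big\}.
\]
No estimator given the columns of $D$ as data with noise level $\eta$ can guarantee an error below $\err_D(\eta)/2$. The triangle inequality bounds $D'_{12}$, so by compactness $\err_D(\eta)\to0$ as $\eta\to0$ whenever $D$ is identifiable.

The set $\cW_1$ consists exactly of the squared Euclidean distance matrices. Quantile functions give one inclusion, and distant atoms carrying one coordinate each give the other. Hence $\cW_1$ is described by Schoenberg's criterion that the MDS Gram matrix be positive semidefinite \cite{schoenberg}. By real quantifier elimination and the \L ojasiewicz inequality \cite{bcr}, identifiability on the line is decidable and implies $\err_D(\eta)=\mathcal O(\eta^c)$ for some $c>0$.

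\subsection{Wang tiles}

A \emph{tile set} $\tau$ is a finite set of unit squares with colored edges. A tiling places translates of them on a grid so that adjacent edges agree. Some of the tiles are \emph{marked}. Let $\theta_k$ be the largest proportion of marked tiles in a tiling of the $k\times k$ square, with $\theta_k=0$ if there is no such tiling. By compactness, $\tau$ tiles the plane if and only if it tiles every square. We use two known results.

\begin{itemize}
\item[(T1)] No algorithm halts on every tile set, accepts those with a doubly periodic tiling, and rejects those with no tiling of the plane \cite{gk}. In particular, tileability is undecidable \cite{berger}.
\item[(T2)] Let $\Sigma\subset\{0,1\}^{\Z}$ be the set of sequences avoiding a recursively enumerable list of words. There is a tile set whose tilings of the plane have as their patterns of marks exactly the arrays in which all rows equal one sequence from $\Sigma$ \cite{drs,as}.
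\end{itemize}

\noindent\textbf{Notations} We fix $n\ge2$ and the standard basis $\mathbf u_1,\dots,\mathbf u_n$ of $\R^n$. We write $[L]=\{1,\dots,L\}$, $K=10^4$ and $\varepsilon=10^{-5}$. Pointwise lengths and inner products are $|f|$ and $f\cdot f'$. Their $L^2$ versions are $\|f\|$ and $\langle f,f'\rangle$.

\section{Algorithms}

We give two algorithms. The first hides a tiling in five random functions on a torus. The second uses these functions to perturb an array of atoms, and outputs a distance matrix.

\subsection{Boards}

For an integer $\ell\ge1$ put $L=K\ell$, and order $C_L=[L]\times\{\pm1\}$ cyclically as
\[
(1,+),\dots,(L,+),(L,-),\dots,(1,-).
\]
The \emph{sites} of board $\ell$ are the points of $C_L^2$, a torus of side $2L$. Let $a$ and $b$ be the successor maps in its two coordinates. Each site has two \emph{slots}. The set of slots is $\Omega=C_L^2\times\{\pm1\}$, and $\iota$ flips the last sign. The slot $\omega=((i,s_1),(j,s_2),s)$ has \emph{home} $(i,j)\in\Z^2\subset\R^n$, so eight slots share each home. Put
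\[
e_k(\omega)=\varepsilon s\,\mathbf u_k,\qquad e=e_1,\qquad
X(\omega)=\Big(i+\frac{s_1}{1000}\Big)\mathbf u_1+\Big(j+\frac{s_2}{1000}\Big)\mathbf u_2+e(\omega).
\]
Thus $X$ folds the torus into the plane. The displacements $d_\sigma=X\circ\sigma-X$, for $\sigma\in\{a,b,\iota\}$, satisfy
\begin{equation}\label{eq:d}
d_a\circ b=d_a,\qquad d_b\circ a=d_b,\qquad d_\iota=-2e.
\end{equation}

We next move the atoms from $X$ to $X\circ\sigma$ without collisions. The successor map of $C_L$ is obtained by swapping $(i,+)$ with $(i+1,-)$ for $i<L$, and then $(i,+)$ with $(i,-)$ for all $i$. So each $\sigma$ is a product of at most two involutions that swap slots with equal or adjacent homes. Split each involution into \emph{stages}, where a stage consists of all translates by $K\Z^2$ of one swap that fit on the board.

For each stage, fix a rational polygonal motion in the plane that exchanges the two atoms. Choose it so that they stay within distance $2$ of both homes, avoid each other, and avoid all other slot positions in the infinite periodic array. Run the stages in order. There is a rational $\rho\in(0,\varepsilon]$ such that distinct atoms are always at least $\rho$ apart. Subdividing time gives rational maps
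\[
X=X^\sigma_0,\ X^\sigma_1,\ \dots,\ X^\sigma_J=X\circ\sigma,\qquad |X^\sigma_{j+1}-X^\sigma_j|\le\rho/10.
\]
The motions, $\rho$ and $J$ are independent of $\ell$ and $\tau$. Put $\delta=\rho/100$.

\subsection{Hiding a tiling}

In this subsection arithmetic is over $\mathbb F_2$. A \emph{labeling} assigns to each site $v$ a vector $x(v)\in\mathbb F_2^\tau$, which is either zero or the indicator of a tile. The \emph{blank} labeling is $x\equiv0$. Put $g(x)=\sum_t x_t$ and $\chi(x)=\sum_{t\text{ marked}}x_t$.

Consider the following equations in $S=(x,x',x'',w,h)$, where $x,x',x''\in\mathbb F_2^\tau$, $w\in\mathbb F_2$ and $h\in\mathbb F_2^3$:
\begin{gather}
\begin{gathered}
x_sx_t=0\ \ (s\ne t),\qquad g(x)=g(x')=g(x''),\\
x_sx'_t=0\ \ (t\text{ cannot be right of }s),\qquad x_sx''_t=0\ \ (t\text{ cannot be above }s),
\end{gathered}\label{eq:tile}\\
wh_1=wh_2=wh_3=0,\qquad (1+w)\big(1+\chi(x)+h_1+h_2+h_3\big)=0.\label{eq:flag}
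\end{gather}
Write them together as $Q(S)=0$, where $Q$ is a vector of polynomials of degree at most two. A site $v$ is \emph{defective} if $(x(v),x(av),x(bv))$ violates \eqref{eq:tile}. The blank labeling has no defective sites.

Let $T$ range over the two-element subsets of $[5]$. Each monomial of $Q(\sum_TS_T)$ involves at most two of the $S_T$, and two such subsets cannot cover $[5]$. We may therefore fix a decomposition $Q(\sum_TS_T)=\sum_{i=1}^5Q_i$ in which $Q_i$ depends only on the $S_T$ with $i\notin T$.

\begin{algorithm}[h!]
\textbf{Input:} A labeling $x$. Random choices are independent across sites.

At each site, set $(w,h)=(1,0)$ with probability $1/5$. Otherwise set $w=0$ and draw $h$ uniformly subject to $h_1+h_2+h_3=1+\chi(x)$.

Set $w'=w$ if $\chi(x)=0$, and $w'=\mathbf 1[w=0,\ h=0]$ if $\chi(x)=1$.

Draw \emph{shares} $(x_T,w_T,h_T)$ uniformly subject to their sum being $(x,w,h)$. Set $S_T(v)=(x_T(v),x_T(av),x_T(bv),w_T(v),h_T(v))$.

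At each nondefective site, draw vectors $r_{ij}=r_{ji}$, for $i\ne j$ in $[5]$, uniformly subject to $\sum_{j\ne i}r_{ij}=Q_i$ for all $i$. At defective sites set $r_{ij}=0$.

Let the \emph{view} $V_i(v)$ list the $S_T(v)$ with $i\notin T$, the $r_{ij}(v)$ with $j\ne i$, and, if $i\le3$, all shares of $h_i(v)$.

\textbf{Output:} $w,w',V_1,\dots,V_5$
\caption{\texttt{Hide}}\label{alg:hide}
\end{algorithm}

Equations \eqref{eq:flag} hold by construction, so $\sum_iQ_i=0$ at nondefective sites. On a connected graph, this is exactly the condition for the equations defining $r$ to be solvable.

\begin{lemma}\label{lem:hide}
Let $U$ be one of the pairs $(V_i,V_j)$, $(w,V_i)$ or $(w',V_i)$, regarded as a random function on the sites. For any labeling, $U$ can be coupled with its blank counterpart so that the two agree at every nondefective site.
\end{lemma}
\begin{proof}
Fix $i\ne j$. The shares with $T\ne\{i,j\}$ are uniform and independent of $(x,w,h)$. Together with $h_i$ and $h_j$, omitted when the index exceeds $3$, they determine every share in $V_i$ and $V_j$.

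Any two coordinates of a uniform vector of given parity in $\mathbb F_2^3$ are uniform, so the law of $(h_i,h_j)$ does not depend on $x$. Likewise, for every $x$, both $(w,h_i)$ and $(w',h_i)$ take the values $(1,0),(0,1),(0,0)$ with probabilities $1/5,2/5,2/5$. Thus the part of $U$ other than the vectors $r$ has a law independent of $x$.

Now condition on all shares. At a nondefective site, the vectors $r$ on the edges meeting $\{i,j\}$ are uniform among the solutions of the equations at $i$ and $j$. Indeed, each such solution has the same number of extensions to the remaining triangle. Their law therefore depends only on $Q_i$ and $Q_j$. In the same way, the law of the vectors in $V_i$ depends only on $Q_i$. These conditional laws are independent across sites, which gives the coupling.
\end{proof}

\subsection{The distance matrix}

A \emph{bit} is any $\{0,1\}$-valued function $\xi$ of a single view $V_i(v)$. There are finitely many, and we regard them as functions on slots. Put $p_\xi=(2\xi-1)e$. Let $\cU$ list the vector fields
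\begin{equation}\label{eq:unit}
e_k,\qquad p_\xi,\qquad \tfrac15(3e_k+4e_l)\ \ (k<l),\qquad \tfrac15(3p_\xi+4e_l)\ \ (l\ge2).
\end{equation}
Every $p\in\cU$ has $|p|=\varepsilon$ and $p\circ\iota=-p$. Let $\cF$ list $0$, the fields in $\cU$, the $d_\sigma$, the steps $X^\sigma_{j+1}-X^\sigma_j$, and the negatives of all these. Each has length at most $2$ at every slot.

Rows and columns will be indexed by the following \emph{configurations}:
\begin{equation}\label{eq:conf}
Y_1=X-e+we,\qquad Y_2=X-e+w'e,\qquad X^\sigma_j+\delta f\ \ (f\in\cF),\qquad X\pm p\ \ (p\in\cU).
\end{equation}
This is one list of formulas, evaluated on every board, and repetitions are allowed. Each configuration other than $Y_1$ and $Y_2$ depends on at most one of the five views. Let $M_\ell(x)$ be the matrix of expected costs $\mathbb E\cost(A,B)$ on board $\ell$ with labeling $x$, and put $M_\ell=M_\ell(0)$. These matrices are rational and computable, and they lie in $\cI_n$ by Lemma \ref{lem:cone}.

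\begin{algorithm}[h!]
\textbf{Input:} A tile set $\tau$ with marked tiles

Compute $M_1,M_2,M_3$ by enumerating the outcomes of \texttt{Hide} on blank boards.

\textbf{Output:} $D=\kappa(M_1+M_2+M_3)$, where $\kappa=5/(16\varepsilon^2K^2)$
\caption{$\W_2$\texttt{-Encode}}\label{alg:encode}
\end{algorithm}

\begin{lemma}\label{lem:matched}
For every labeling and every outcome of \texttt{Hide}, the following pairs are matched:
\begin{enumerate}
\item[(a)] $X^\sigma_j+\delta f$ and $X^\sigma_{j'}+\delta f'$, when $|j-j'|\le1$;
\item[(b)] $X+\delta f$ and any of $X\pm p$, $Y_1$, $Y_2$;
\item[(c)] $X+p$ and $X-p$, and also $Y_1$ and $Y_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), both atoms with index $\omega$ lie within $\rho/10+2\delta<\rho/4$ of $X^\sigma_j(\omega)$. The identity therefore sends every atom to its nearest target.

In (b) and (c), all atoms lie within $2\varepsilon$ of the center $X-e$ of their site, and distinct centers are at least $1/500$ apart. So optimal matchings preserve sites, and it suffices to check that $(A-A\circ\iota)\cdot(B-B\circ\iota)\ge0$. The difference $A-A\circ\iota$ equals $2(e\pm p)$ for $X\pm p$, and it is $0$ or $2e$ for $Y_1$ and $Y_2$. This proves (c). For $X+\delta f$ it is within $\varepsilon/25$ of $2e$. By \eqref{eq:unit}, either $e\pm p=0$ or $(e\pm p)\cdot e\ge2\varepsilon^2/5$. Since $|e\pm p|\le2\varepsilon$, (b) follows.
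\end{proof}

For the remaining pairs we need only know that the cost is a sum of local terms.

\begin{lemma}\label{lem:local}
The entries of $M_\ell$ are polynomials of degree at most two in $\ell\ge1$. If a labeling $x$ has $s$ defective sites and $s'$ marked sites, then
\[
M_\ell(x)_{12}=\tfrac45\varepsilon^2s',\qquad |M_\ell(x)_{ij}-(M_\ell)_{ij}|\le128K^4s\quad\text{for }\{i,j\}\neq\{1,2\}.
\]
\end{lemma}
\begin{proof}
Fix configurations $A$ and $B$. If one of them belongs to a stage, reindex its atoms by the slots they occupied when that stage began. Call a slot \emph{active} if it is swapped in the stage of $A$ or in that of $B$. Both atoms indexed by an inactive slot are within $1/100$ of its home. For an active slot they are within $3$.

Cut the board into blocks by $K$-periodic horizontal and vertical lines with half-integer coordinates. Choose the lines, independently of $\ell$, at distance at least $1000$ from the active homes and from the sides of the board. This is possible because in each direction at most $3\cdot2002<K$ residues are excluded. Each block has at most four active slots.

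We claim that an optimal permutation preserves blocks. Suppose one of its cycles meets two blocks. Let $m$ be the number of its active slots and $R>0$ the length of the closed walk through its homes. For each block containing an active slot of the cycle, the walk travels at least $1000$ from that slot to its first exit from the block. These portions are disjoint, so $R\ge250m$.

A step of the walk has length $d=0$ or $d\ge1$. Its transport cost is at least $0.9d$ if both slots are inactive, and at least $(d-6)_+^2\ge d-7$ otherwise. So the cycle costs at least $0.9R-14m$. It has at most $8R$ slots, so the identity on these slots costs at most $0.01R+36m$. Optimality gives $R\le57m$, which is incompatible with $R>0$ and $R\ge250m$. This proves the claim, and $\cost(A,B)$ is a sum of block costs.

On a blank board, the atoms in a block are determined by independent, identically distributed choices at sites with homes within distance $3$ of the block. The rule is $K$-periodic apart from the sides of the board. The expected cost of a block thus depends only on which sides it touches. There are four corner blocks, $\ell-1$ further blocks along each side, and $(\ell-1)^2$ interior blocks. This proves the first assertion.

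Every block costs at most $8K^2(2K)^2=32K^4$. If $\{A,B\}\ne\{Y_1,Y_2\}$, apply the coupling of Lemma \ref{lem:hide}. A defective site changes at most two atoms of each configuration, and hence at most four block costs. This gives the inequality. Finally, $Y_1$ and $Y_2$ are matched, and $w\ne w'$ has probability $2/5$ at marked sites and $0$ elsewhere. This gives $M_\ell(x)_{12}$.
\end{proof}

We can now relate the missing entry to tilings. In part (c) below, nothing is assumed about the competing measures except their distances and the dimension $n$.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $C=320K^4/\varepsilon^2$. For every tile set $\tau$, the output $D$ of $\W_2$\texttt{-Encode} lies in $\cI_n$, has $D_{12}=0$, and satisfies the following.
\begin{enumerate}
\item[(a)] If all tiles are marked and $\tau$ has a doubly periodic tiling, then $D[1]\in\cI_n$.
\item[(b)] $\err_D(C/k)\ge\theta_k$ for every positive multiple $k$ of $2K$.
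\item[(c)] If $\inf_k\theta_k=0$, then $D$ is identifiable.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:cone} and \ref{lem:local} give $D\in\cI_n$ and $D_{12}=0$. By Lagrange interpolation, $M_\ell/\ell^2=\sum_{j=1}^3\lambda_jM_j$, where
\[
\lambda_1=\frac{(\ell-2)(\ell-3)}{2\ell^2},\qquad\lambda_2=-\frac{(\ell-1)(\ell-3)}{\ell^2},\qquad\lambda_3=\frac{(\ell-1)(\ell-2)}{2\ell^2}.
\]
Each $\lambda_j$ is at most $1$. So for every labeling $x$,
\[
D':=D+\frac{\kappa}{\ell^2}\big(M_\ell(x)-M_\ell\big)=\frac\kappa{\ell^2}M_\ell(x)+\kappa\sum_{j=1}^3(1-\lambda_j)M_j\in\cI_n.
\]
The torus has side $k=2K\ell$, and by Lemma \ref{lem:local} the entry $D'_{12}$ is the proportion of marked sites. A doubly periodic tiling gives a labeling without defects for a suitable $\ell$, which proves (a). A tiling of the $k\times k$ square gives a labeling with at most $2k$ defects. The other entries of $D'-D$ are then at most $C/k$ in absolute value, which proves (b).

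For (c), take a sequence of families $(\mu_A)$ of measures on $\R^n$, indexed by \eqref{eq:conf}, whose distance matrices converge to $D[t]$. We must show that $t=0$. We will reconstruct the fields, the shifts and the views from these measures.

Give the original fields and configurations the $L^2$ inner product obtained by averaging over all slots of the blank boards $1,2,3$ and over the outcomes of \texttt{Hide}. After a fixed dilation,
\[
\W_2(\mu_A,\mu_B)\to\|A-B\|
\]
for every pair in Lemma \ref{lem:matched} except $\{Y_1,Y_2\}$. Also $\W_2(\mu_A,\mu_B)\to0$ when $B=A\circ\sigma$ and neither index is $Y_1$ or $Y_2$.

By approximation, we may assume that the measures in each family are empirical measures of maps $\Lambda\to\R^n$. Here $\Lambda$ is a finite set with uniform probability, which varies along the sequence. We write $\approx$ for equality up to $o(1)$, for numbers or in $L^2(\Lambda)$. A map $\hat A$ \emph{represents} $A$ if its empirical measure is at $\W_2$ distance $o(1)$ from $\mu_A$.

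\medskip\noindent\emph{Step 1: the fields.}
Choose $\hat X$ with empirical measure $\mu_X$. For $f\in\cF$, match $\mu_{X+\delta f}$ optimally to $\hat X$, and write the result as $\hat X+\delta\hat f$. Then $\|\hat f\|\approx\|f\|$. We use the following form of the equality case in the Lang--Schroeder--Sturm inequality \cite{sturm}.

\begin{quote}
$(*)$ Let $Z=X^\sigma_j$, and suppose $\hat Z+\delta\hat f$ represents $Z+\delta f$ for all $f\in\cF$. Let $A$ be a configuration matched with every $Z+\delta f$ by Lemma \ref{lem:matched}. If $\hat A$ represents $A$ and $\|\hat A-\hat Z\|\approx\|A-Z\|$, then $\langle\hat A-\hat Z,\hat f\rangle\approx\langle A-Z,f\rangle$ for all $f\in\cF$.
\end{quote}

To prove it, note that any coupling bounds $\W_2$ from above, so $\|\hat A-\hat Z-\delta\hat f\|\ge\|A-Z-\delta f\|-o(1)$. Expanding gives
\[
\langle\hat A-\hat Z,\hat f\rangle\le\langle A-Z,f\rangle+o(1).
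\]
The special case $A=Z-\delta f$ shows that $\widehat{-f}\approx-\hat f$. Applying the inequality to both $f$ and $-f$ proves $(*)$.

Taking $Z=X$ shows that the Gram matrix of the $\hat f$ converges to that of the $f$. Hence $f\mapsto\hat f$ extends linearly to the span of $\cF$, up to $o(1)$. If $A-Z$ lies in this span, expanding a square turns the conclusion of $(*)$ into
\begin{equation}\label{eq:unique}
\hat A\approx\hat Z+\widehat{A-Z}.
\end{equation}
A map $\hat A$ as in $(*)$ always exists, by optimal matching. So the right side of \eqref{eq:unique} represents $A$.

\medskip\noindent\emph{Step 2: the shifts.}
The steps of each path belong to $\cF$. By induction on $j$ and \eqref{eq:unique}, the map $\hat X+\widehat{X^\sigma_j-X}+\delta\hat f$ represents $X^\sigma_j+\delta f$. Taking $j=J$ and $f=0$, we see that $\hat X+\hat d_\sigma$ represents $X\circ\sigma$, and therefore $X$. So there is a permutation $\hat\sigma$ of $\Lambda$ with
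\begin{equation}\label{eq:shift}
\hat X\circ\hat\sigma\approx\hat X+\hat d_\sigma.
\end{equation}
Suppose $f$ and $f'=f\circ\sigma$ both belong to $\cF$. Then $\hat X\circ\hat\sigma+\delta\hat f'$ represents $(X+\delta f)\circ\sigma$. Hence $\hat X+\delta\hat f'\circ\hat\sigma^{-1}$ represents $X+\delta f$, and \eqref{eq:unique} gives
\begin{equation}\label{eq:equiv}
\hat f\circ\hat\sigma\approx\widehat{f\circ\sigma}.
\end{equation}

For permutations of $\Lambda$, write $\pi\sim\pi'$ if $\hat X\circ\pi\approx\hat X\circ\pi'$. In that case $\hat X+\delta\hat f\circ\pi\circ\pi'^{-1}$ represents $X+\delta f$, so \eqref{eq:unique} gives $\hat f\circ\pi\approx\hat f\circ\pi'$ for all $f\in\cF$. By \eqref{eq:shift}, it follows that $\hat\sigma\pi\sim\hat\sigma\pi'$. The relation $\sim$ is also preserved by multiplication on the right. Equations \eqref{eq:d}, \eqref{eq:shift} and \eqref{eq:equiv} give $\hat a\hat b\sim\hat b\hat a$. Therefore, for fixed $i,j\ge0$,
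\begin{equation}\label{eq:comm}
\hat f\circ\hat b\hat a^i\hat b^j\approx\hat f\circ\hat a^i\hat b^{j+1}.
\end{equation}

\medskip\noindent\emph{Step 3: the bits.}
Suppose the identity is an optimal matching of $\hat A$ and $\hat B$, up to $o(1)$ in mean squared cost. Then
\begin{equation}\label{eq:swap}
\int_\Lambda\big[(\hat A-\hat A\circ\hat\iota)\cdot(\hat B-\hat B\circ\hat\iota)\big]_-\to0,
\end{equation}
where $[\,\cdot\,]_-$ is the negative part. Indeed, exchanging the targets of $\omega$ and $\hat\iota\omega$ changes the total cost by twice the displayed inner product at $\omega$. The pairs $(\omega,\hat\iota\omega)$ with $\omega\ne\hat\iota\omega$ split into three families of disjoint pairs, and within one family all improving exchanges can be made at once.

Let $p\in\cU$. By Lemma \ref{lem:matched} and \eqref{eq:unique}, we may apply \eqref{eq:swap} to $\hat X+\hat p$ and $\hat X-\hat p$. Since $\hat X-\hat X\circ\hat\iota\approx2\hat e$ and $\hat p\circ\hat\iota\approx-\hat p$, we obtain $\int[|\hat e|^2-|\hat p|^2]_-\to0$. Both $\|\hat p\|$ and $\|\hat e\|$ tend to $\varepsilon$, so
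\begin{equation}\label{eq:length}
|\hat p|^2-|\hat e|^2\to0\quad\text{in }L^1(\Lambda).
\end{equation}
Applying this to all the fields in \eqref{eq:unit} shows that $\hat e_k\cdot\hat e_l\to0$ for $k\ne l$ and $\hat p_\xi\cdot\hat e_l\to0$ for $l\ge2$, also in $L^1$.

Let $P$ be the probability on $\Lambda$ with density $|\hat e|^2/\|\hat e\|^2$. An event holds \emph{typically} if its $P$-probability tends to one. By \eqref{eq:equiv} we have $\hat e\circ\hat\sigma\approx\pm\hat e$, so each $\hat\sigma$ preserves $P$ up to $o(1)$ in total variation.

In $P$-probability, the Gram matrix of the $n$ vectors $\hat e_k/|\hat e|$ tends to the identity. They lie in $\R^n$, so they are asymptotically an orthonormal basis. This is where the fixed dimension is used. The vector $\hat p_\xi/|\hat e|$ is asymptotically a unit vector orthogonal to the last $n-1$ of them, so it approaches $\pm\hat e/|\hat e|$. Choosing the nearer sign defines $\hat\xi:\Lambda\to\{0,1\}$ with
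\begin{equation}\label{eq:bit}
\hat p_\xi\approx(2\hat\xi-1)\hat e.
\end{equation}
The convergence is in $L^2$ because, by \eqref{eq:length}, a set of $P$-probability $o(1)$ carries $o(1)$ of both $\int|\hat e|^2$ and $\int|\hat p_\xi|^2$.

\medskip\noindent\emph{Step 4: the tiling.}
By \eqref{eq:bit}, $\widehat{\xi e}\approx\hat\xi\hat e$. Convergence of the Gram matrix now shows that, for any two bits, $P(\hat\xi=\hat\zeta=1)$ tends to the probability that $\xi=\zeta=1$ on the blank boards.

Apply this to the indicators of the possible values of $V_i$. Typically exactly one of their hats equals $1$, which defines a view $\hat V_i$. Every bit of $V_i$ typically satisfies $\hat\xi=\xi(\hat V_i)$. Moreover, every pair $(\hat V_i,\hat V_j)$ typically takes a value that occurs on a blank board. So the five views typically agree on all common shares and on the $r_{ij}$, and each satisfies its own equation. Summing the shares gives $\hat S=(\hat x,\hat x',\hat x'',\hat w,\hat h)$, and typically
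\[
Q(\hat S)=\sum_i\sum_{j\ne i}\hat r_{ij}=0\quad\text{over }\mathbb F_2.
\]
Applying \eqref{eq:equiv} and \eqref{eq:bit} to the coordinates of the shares shows that typically $\hat x'=\hat x\circ\hat a$ and $\hat x''=\hat x\circ\hat b$.

Fix $k$, draw $\omega$ from $P$, and put $\omega_{ij}=\hat a^i\hat b^j\omega$ for $0\le i,j<k$. Each $\omega_{ij}$ has law $P$ up to $o(1)$, so typically the identities above hold at all these points. By \eqref{eq:comm} and \eqref{eq:bit}, typically $\hat x(\hat b\omega_{ij})=\hat x(\omega_{i,j+1})$ as well. Equations \eqref{eq:tile} then say that the array $\hat x(\omega_{ij})$ is either entirely blank or a tiling of the square. Averaging over the array gives
\[
P(\chi(\hat x)=1)\le\theta_k+o(1).
\]
Since $\inf_k\theta_k=0$, we conclude that typically $\chi(\hat x)=0$.

\medskip\noindent\emph{Step 5: the missing entry.}
Let $H=\hat h_1+\hat h_2+\hat h_3$, summed as integers, and let $z=\mathbf 1[H=0]$. When $\chi(\hat x)=0$, equations \eqref{eq:flag} force $H\in\{0,1,3\}$, and then $z=(H-1)(H-3)/3$. Each $h_i$ is a bit, so the mean of this quadratic expression converges to its value on the blank boards, which is $1/5$. Hence $\|z\hat e\|^2\approx\varepsilon^2/5$.

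Let $Y$ be either $Y_1$ or $Y_2$. On blank boards, $Y-X+e=we$. Choose $\hat Y$ with empirical measure $\mu_Y$, optimally matched to $\hat X$, and put $G=\hat Y-\hat X+\hat e$. By $(*)$,
\[
\|G\|^2\approx\varepsilon^2/5,\qquad\langle G,\hat e\rangle\approx\varepsilon^2/5,\qquad\langle G,\hat h_i\hat e\rangle\approx0.
\]
Put $\Phi=\frac12(G-G\circ\hat\iota)\cdot\hat e$. Since $(\hat X-\hat e)\circ\hat\iota\approx\hat X-\hat e$, applying \eqref{eq:swap} to $\hat Y$ and $\hat X$ gives $\int[\Phi]_-\to0$.

By \eqref{eq:equiv} and \eqref{eq:bit}, every $\hat\xi$ is typically unchanged by $\hat\iota$. For $\zeta\in\{1,\hat h_1,\hat h_2,\hat h_3,z\}$ we thus have $(\zeta\hat e)\circ\hat\iota\approx-\zeta\hat e$, and so $\int\zeta\Phi\approx\langle G,\zeta\hat e\rangle$. As $0\le z-1+H\le2$, it follows that
\[
\langle G,z\hat e\rangle\ge\langle G,\hat e\rangle-\sum_{i=1}^3\langle G,\hat h_i\hat e\rangle-o(1)=\varepsilon^2/5-o(1).
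\]
Therefore $\|G-z\hat e\|^2\to0$. Both $\hat Y_1$ and $\hat Y_2$ are within $o(1)$ of $\hat X-\hat e+z\hat e$, so $\W_2(\mu_{Y_1},\mu_{Y_2})\to0$ and $t=0$.
\end{proof}

\section{Limits on recovery}

\subsection{Exact columns}

The first consequence holds whether one allows images, arbitrary measures, or limits of their distance matrices.

\begin{theorem}\label{thm:undec}
Fix $n\ge2$ and any set $\mathcal S$ with $\cI_n\subset\mathcal S\subset\overline{\cW}_n$. The following problems, in which the size $N$ is part of the input, are undecidable.
\begin{enumerate}
\item[(a)] Given a rational $N\times N$ matrix, decide whether it lies in $\mathcal S$.
\item[(b)] Given $N-2$ columns of a matrix promised to lie in $\cI_n$, decide whether they have a unique completion in $\mathcal S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $\tau$, mark all tiles and run $\W_2$\texttt{-Encode}. If $\tau$ has a doubly periodic tiling, then $D[0]$ and $D[1]$ both lie in $\mathcal S$. If $\tau$ does not tile the plane, then $\theta_k=0$ for some $k$, so $D[0]$ is the only completion in $\mathcal S$. An algorithm for (a), applied to $D[1]$, or for (b), applied to $D$, would contradict (T1).
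\end{proof}

\subsection{Stability}

We now grant that the columns determine the matrix and ask how accurately they must be computed. Part (a) below rules out a general rate, even with constants depending arbitrarily on $D$. Part (b) rules out computing a safe noise level from $D$.

\begin{theorem}\label{thm:slow}
Fix $n\ge2$.
\begin{enumerate}
\item[(a)] Let $\varphi(1)\ge\varphi(2)\ge\cdots$ be a computable sequence of rationals in $(0,1]$ tending to zero. There is an identifiable $D\in\cI_n$ with $\err_D(1/k)\ge\varphi(k)$ for all sufficiently large $k$.
\item[(b)] For every computable function $\eta$ from rational matrices to positive rationals, there is an identifiable $D\in\cI_n$ with $\err_D(\eta(D))\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), put $q(k)=\lfloor1/\varphi(k)\rfloor$ and
\[
\psi(j)=1+\sqrt j+j/q(\lfloor j^{1/4}\rfloor)=o(j).
\]
Define $\Sigma$ by forbidding, for every $j$, the words of length $j$ with more than $\psi(j)$ ones. Let $\tau$ be given by (T2), and let $D$ be its encoding.

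Fix $j$. By compactness, a $j\times j$ subsquare that is sufficiently far from the boundary of a finite tiling occurs in a tiling of the plane. It therefore has at most $j\psi(j)$ marks. Hence $\limsup_k\theta_k\le\psi(j)/j$ for every $j$, and $D$ is identifiable by Theorem \ref{thm:main}(c).

Next fix $k$, and consider the sequence whose ones are the multiples of $q(k)$ in $[0,k^2)$. A window of length $j$ contains at most $\min\{k^2,1+j/q(k)\}$ ones. This is at most $\psi(j)$, by the first bound if $k\le j^{1/4}$ and by the second otherwise. So the sequence lies in $\Sigma$, and $\theta_j\ge1/q(k)\ge\varphi(k)$ for all $j\le k^2$. For large $k$ there is a multiple $j$ of $2K$ in $[Ck,k^2]$. Theorem \ref{thm:main}(b) gives $\err_D(1/k)\ge\err_D(C/j)\ge\varphi(k)$.

Suppose (b) fails for some $\eta$. Given $\tau$, mark all tiles, compute $D$, and choose a multiple $k$ of $2K$ with $C/k\le\eta(D)$. If $\tau$ tiles the $k\times k$ square, then $\err_D(\eta(D))\ge1$. So $D$ is not identifiable, and $\tau$ tiles the plane by Theorem \ref{thm:main}(c). Checking this one square would decide tileability, contrary to (T1).
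\end{proof}

For example, take $\varphi(k)=1/\lceil\log_2(k+1)\rceil$ and $n=2$. We obtain a fixed collection of images whose missing distance is determined, but for which guaranteeing accuracy $\alpha$ requires $\Omega(1/\alpha)$ binary digits of the computed distances. On the line, $\mathcal O(\log(1/\alpha))$ digits always suffice for an identifiable matrix.

The same choice of $\varphi$ shows that, for each $n\ge2$ and some $N$, the $N\times N$ matrices in $\cW_n$ do not form a semialgebraic set, and neither do those in $\overline{\cW}_n$. Otherwise, taking the supremum that defines $\err_D$ over this set would give a semialgebraic function tending to zero, which is $\mathcal O(\eta^c)$ for some $c>0$ \cite{bcr}. In particular, no single semidefinite program for each $N$, even with auxiliary variables, can replace the Gram formulation exactly.

\section{Conclusion}

In every fixed dimension $n\ge2$, it is undecidable whether computed columns determine a Wasserstein distance matrix, and knowing that they do implies no computable error bound. A guarantee of the kind given in \cite{rana} therefore cannot be extended to all identifiable data. It needs a further hypothesis, such as the Euclidean structure assumed there.

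Our examples are large, use images of unrestricted resolution, and concern worst-case entrywise error. They do not rule out good average accuracy on practical datasets. It remains to find the smallest $N$ for which the planar distance matrices fail to be semialgebraic, and to determine whether similar examples exist among densities bounded above and below on a fixed square.

\end{document}
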